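# PRIVATE WASSERSTEIN SELECTION FROM PUBLIC CANDIDATES WITHOUT ADDITIVE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ sensitive records and $k$ public candidates in a metric space, the task is to release $m$ candidates, with repetition, whose empirical distribution is close to the data in 1-Wasserstein distance. The known efficient $\varepsilon$-differentially private mechanisms lose a factor $O(\log k)$ and an additive term proportional to the diameter of the candidates. We give a polynomial-time mechanism with a constant approximation ratio and no additive privacy error. It succeeds with probability $1-\beta$, in every metric space and on every dataset, once $n\gtrsim \frac m\varepsilon\big(\log k+m^{o(1)}\log\frac1\beta\big)$. Up to the factor $m^{o(1)}$, this many records are necessary for any finite ratio. A second mechanism has a constant ratio for all $n$, with an additive term of no larger order than the known one.

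## 1 INTRODUCTION

One way to produce private synthetic data is to generate a public pool of candidates and to consult the sensitive data only when choosing among them. Anonymous (2027) formulates this choice as a Wasserstein approximation problem and solves it on a random tree. For $m\le k$, Theorems 1 and 2 of that paper give

$$\mathbb E\,W_1(\mu_D,q_{\hat a})\le A(D,C)+O(\log k)\,\mathrm{OPT}+O\!\left(\frac{\operatorname{diam}(C)\,m\log(ek/m)}{n\varepsilon}\right).\tag{1}$$

Here $A(D,C)$ is the unavoidable cost of moving the data to the candidates, and $\mathrm{OPT}$ is the best selection error without privacy. The last term does not shrink with $\mathrm{OPT}$, and one remote candidate can make it arbitrarily large.

There is reason to hope that this term can be removed. Each output point represents $n/m$ records, and multiplicities are integers, so small noise might be rounded away. Rounding each count is not enough, however. Many fractional parts, each below the noise level, can add up to a whole output point, and this can happen at every distance scale. Our contributions are as follows.

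- We replace the last two terms of (1) by $O(1)\,\mathrm{OPT}$, with high probability, once $n\varepsilon/m\gtrsim\log k+m^{o(1)}$ (Theorem 1). In expectation, the privacy term then decays exponentially in $n$.
- For every $n$, we obtain a constant ratio without increasing the order of the additive term (Theorem 2).
- We show that the sample size in Theorem 1 is optimal up to a factor $m^{o(1)}$ (Theorem 3).

## 2 PRELIMINARIES

**Notation.** The dataset $D$ has $n$ records and empirical distribution $\mu_D$. Neighboring datasets differ by replacing one record. The set $C$ consists of $k\ge2$ candidates in a metric $d$. Moving each record to its nearest candidate has average cost $A(D,C)$ and produces the distribution $h_D$. Put
$$\kappa=m/n,\qquad \nu=n\varepsilon/m,\qquad \bar m=m+20.$$
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a hypothesis written with $\gtrsim$ requires a sufficiently large constant. Running times count arithmetic operations.

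**Problem statement.** Let $\mathcal A_m$ be the set of nonnegative integer vectors with sum $m$, and let $q_a=a/m$. The benchmark is $\mathrm{OPT}=\min_{a\in\mathcal A_m}W_1(h_D,q_a)$. Since $W_1(\mu_D,q_a)\le A(D,C)+W_1(h_D,q_a)$, it suffices to approximate $h_D$. We work with $x=mh_D$, in which a record has mass $\kappa$, and write $\mathrm{opt}=m\,\mathrm{OPT}$.

**Transport norms.** Let $\rho$ be a pseudometric on a finite set $V$, and let $p:V\to[0,\infty)$. By linear programming duality,

$$\|w\|_{\rho,p}:=\max_{\varphi\ 1\text{-Lipschitz},\ |\varphi|\le p}\langle\varphi,w\rangle=\min_{w=\operatorname{div}g+s}\ \sum_{uv}|g_{uv}|\rho(u,v)+\sum_v|s_v|p(v).$$

Here $g$ is a flow and $\operatorname{div}g$ is its net outflow. If $w$ has sum zero, taking $p$ equal to the diameter gives the usual transport norm $\|w\|_\rho$. We abbreviate $\|w\|_d$ to $\|w\|$, so $\mathrm{opt}=\min_{a\in\mathcal A_m}\|x-a\|$.

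The *local norm* $L_\rho(w;v,r)$ is $\|w\|_{\rho,p}$ with $p=(r-\rho(v,\cdot))_+$. Fix $\eta=1/96$. We call $w$ *light at $(v,r)$* if $L_\rho(w;v,r)\le\eta r$.

*Contracting* a partition gives the shortest-path pseudometric in which moves within a part are free. For a graph $F$, we write $d_F$ for the contraction of its components and $d(F)$ for its total edge length.

**Related work.** The closest result is (1). Private $k$-median does not ask for multiplicities. It admits a constant ratio with additive error proportional to the diameter (Gupta et al., 2010; Ghazi et al., 2024). Without privacy, our problem is $k$-median with equal cluster sizes. Ding (2018) gives a constant ratio in time exponential in the number of clusters. For the related capacitated problem, Dai & Li (2026) report a logarithmic ratio as the best known in polynomial time.

Several of our tools adapt earlier ideas:

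- The candidate reduction combines ball selection in the style of Mettu & Plaxton (2003) with the subsampling argument of Ghazi et al. (2024).
- Charging a record only for the accepted test that contains it goes back to Gupta et al. (2010). See also Kaplan et al. (2021).
- The hierarchy resembles the moat growing of Goemans & Williamson (1995), and its forest uses a width potential like that of Groß et al. (2018).
- The covering argument in Lemma 3 is in the spirit of the ball constructions of Sandier (1998) and Jerrard (1999).

## 3 A MULTIPLICATIVE SELECTION MECHANISM

The mechanism first reduces the instance to $O(m)$ points and $O(\log\bar m)$ distance scales. It then finds a short forest $F$ and multiplicities that are accurate when transport along $F$ is free. Finally, it estimates the transport along $F$ and rounds it. Proofs are in the appendices.

### 3.1 Reducing the candidates and the scales

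For $V\subseteq C$, let $x^V$ be obtained by moving all mass of $x$ to its nearest point of $V$.

**Lemma 1 (Few candidates).** An $(\varepsilon/2)$-DP polynomial-time procedure can return a nonempty $V\subseteq C$ with either of these guarantees.

(a) With probability at least $1-k^3e^{-\nu/64}$, we have $|V|\le16m$ and $\|x-x^V\|\le5\,\mathrm{opt}$.

(b) If $\nu\ge2$, then $\mathbb E|V|\lesssim m+ke^{-\nu/128}$ and $\mathbb E\|x-x^V\|\lesssim\mathrm{opt}+m\operatorname{diam}(C)/\nu$.

Until Section 3.4, $x$ denotes a nonnegative vector of sum $m$ on $V$, and $\mathrm{opt}$ is its optimum on $V$. We may assume $|V|\ge2$.

**Lemma 2 (Few scales).** Fix a constant $c_1\ge1$ and suppose $\nu\gtrsim\log^2|V|$. With probability at least $19/20$, an $\varepsilon$-DP polynomial-time procedure returns one of the following:

- a 3-approximate solution;
- a metric $d'$ of aspect ratio $O(m^2|V|)$ such that every $c_1$-approximate solution for $d'$ is $O(1)$-approximate for $d$.

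Without noise, the procedure always succeeds.

After rescaling, we may therefore assume that all nonzero distances lie in $[1,\Delta]$, where $\Delta=O(m^2|V|)$.

### 3.2 A hierarchy built from local tests

The basic fact is that subtracting an integer vector cannot substantially reduce the norm of a light vector.

**Lemma 3 (Light residuals).** Suppose $y$ is light at $(v,r)$ whenever $0<r\le6p(v)$. Then $\|y\|_{\rho,p}\le3\|y-b\|_{\rho,p}$ for every $b\in\mathbb Z^V$.

Thus multiplicities need correction only where the residual is not light. Lightness can be tested with constant accuracy, however small $\mathrm{opt}$ is. Algorithm 1 corrects the regions that fail the test and contracts them, so that their cost is not charged again at larger scales.

**Algorithm 1 (Hierarchy).** Put $R_t=12^t/100$ and $\alpha=\eta/48$. An *estimate* is a value with error at most $\alpha$. Let $T$ be the first index with $R_T\ge6\Delta$.

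At level 0, let $\mathcal P_1$ be the partition into singleton *cells*. Estimate each $x_v$ and round to the nearest integer to obtain $a_1(v)$. Declare $\{v\}$ *open* if the rounding changed the estimate by more than $\eta/2$.

At level $t=1,\dots,T$, write $R=R_t$ and $y_t=x-a_t$. Let $d_t$ be the contraction of $\mathcal P_t$, and let $O_t$ be the set of cells declared open at level $t-1$. All distances below refer to $d_t$.

1. **Centers.** Choose a set $Z_t$ of points at pairwise distances greater than $4R$. Every cell of $O_t$, and every $v$ with $L_{d_t}(y_t;v,R)>\eta R/12$, must be within $4R$ of $Z_t$. Every center $z$ outside the cells of $O_t$ must satisfy $L_{d_t}(y_t;z,R)\ge\eta R/24$.

2. **Groups.** Link centers at distance at most $24R$. For each connected group $\Gamma$, fix $z_\Gamma\in\Gamma$ and put $h_\Gamma=d_t(\cdot,\Gamma)$. Define
$$\theta_\Gamma=\min\{1,(9-h_\Gamma/R)_+\},\qquad p_\Gamma=\min\{R,(h_\Gamma-5R)_+,(11R-h_\Gamma)_+\}.$$

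3. **Counts.** Round an estimate of $\langle\theta_\Gamma,y_t\rangle$ to the nearest integer $c_\Gamma$. Set $a_{t+1}=a_t+\sum_\Gamma c_\Gamma\mathbf 1_{z_\Gamma}$ and $y_{t+1}=x-a_{t+1}$.

4. **Cells.** For each set $K=\{h_\Gamma\le\tau\}$ with $7R\le\tau\le8R$, let $\sigma(K)$ be the maximum of $\langle\varphi,y_{t+1}\rangle/r$. Here $r$ ranges over $2R,R,R/2,\dots$, down to the first value below 1. The function $\varphi$ is 1-Lipschitz, is constant on $K$, and satisfies $|\varphi|\le(r-d_t(\cdot,K))_+$. Choose $K_\Gamma$ minimizing $\sigma$ to within $\alpha$. Merge each $K_\Gamma$ into one cell to obtain $\mathcal P_{t+1}$.

5. **Test.** Estimate $\max\{\sigma(K_\Gamma),\|y_t\|_{d_t,p_\Gamma}/R\}$. Declare $\Gamma$ and $K_\Gamma$ *closed* if the estimate is at most $\eta/8$, and *open* otherwise.

Every quantity used here is computed by polynomially many linear programs.

**Lemma 4 (Guarantees for the hierarchy).** The integer vector $a=a_{T+1}$ has sum $m$. From the centers and partitions alone, one can compute in polynomial time a forest $F$ with
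$$\|x-a\|_{d_F}+d(F)\lesssim\mathrm{opt}.$$
If $|V|\le16m$ and $\nu\gtrsim\log^3\bar m$, Algorithm 1 has an $\varepsilon$-DP implementation that meets its specifications with probability at least $19/20$.

### 3.3 Estimating the transport along the forest

Adding noise to the optimal flow on $F$ does not suffice, because one record can change that flow in many components. Instead, we gradually replace $F$ by forests with fewer and longer edges. Each replacement solves a convex problem whose sensitivity is limited by the current scale.

**Algorithm 2 (Forest removal).** Put
$$J=\Big\lceil\sqrt{\log\bar m/\log\log\bar m}\Big\rceil,\qquad \zeta=\frac1{4J},\qquad \lambda_j=(8J|V|\Delta)^{j/J}.$$
Start from $G_0=F$ and $z_0=a$. In round $j=1,\dots,J$, write $G=G_{j-1}$, $\lambda=\lambda_j$ and $\Lambda=\lambda/\zeta$.

1. *Mark* $v$ if the edges of $G$ with an endpoint within distance $\lambda$ of $v$ have total length at least $\zeta\lambda$. Call an edge of $G$ *long* if its length exceeds $\lambda$.
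2. Take a maximal set of marked points at pairwise distances greater than $2\lambda$. Add the endpoints of the long edges, and call the result $S$.
3. Let $G_j$ be a spanning forest of the graph consisting of the long edges and all pairs in $S$ at distance at most $3\Lambda$.
4. Put $p=\min\{\Lambda,d(\cdot,S)\}$. Use the exponential mechanism to choose $z_j$ approximately minimizing $\|x-z\|_{d,p}$, among vectors with the same sum as $z_{j-1}$ on each component of $G$.

**Lemma 5 (Guarantees for forest removal).** Suppose $\varepsilon\le1$, $|V|\le16m$, and $a,F$ satisfy the conclusion of Lemma 4. There is an absolute constant $c$ such that, if $\nu\ge\exp(c\sqrt{\log\bar m\log\log\bar m})$, Algorithm 2 has a polynomial-time $\varepsilon$-DP implementation with $\|x-z_J\|\lesssim\mathrm{opt}$ with probability at least $19/20$.

### 3.4 Guarantees

We return to the original instance. Let $c_0$ be a sufficiently large absolute constant, and put
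$$\Psi(m)=\exp\big(c_0\sqrt{\log\bar m\log\log\bar m}\big)=m^{o(1)}.$$

**Theorem 1 (No additive error).** For $0<\varepsilon\le1$ and $0<\beta\le1/2$, there is a polynomial-time $\varepsilon$-DP mechanism with the following guarantee. If
$$n\ge\frac m\varepsilon\Big(c_0\log k+\Psi(m)\log\frac1\beta\Big),$$
then on every dataset its output $\hat a\in\mathcal A_m$ satisfies, with probability at least $1-\beta$,
$$W_1(h_D,q_{\hat a})\le O(1)\,\mathrm{OPT},\qquad\text{and hence}\qquad W_1(\mu_D,q_{\hat a})\le A(D,C)+O(1)\,\mathrm{OPT}.$$
In particular, whenever $\nu\ge2c_0\log k$, one can achieve
$$\mathbb E\,W_1(\mu_D,q_{\hat a})\le A(D,C)+O(1)\,\mathrm{OPT}+2\operatorname{diam}(C)\exp\Big(-\frac{n\varepsilon}{2m\Psi(m)}\Big).$$

**Theorem 2 (All sample sizes).** For all $n,m,k$ and $\varepsilon>0$, a polynomial-time $\varepsilon$-DP mechanism achieves
$$\mathbb E\,W_1(\mu_D,q_{\hat a})\le A(D,C)+O(1)\,\mathrm{OPT}+O(\operatorname{diam}(C))\min\Big\{1,\frac{\min\{k,m\}+ke^{-\nu/128}}{n\varepsilon}\Big\}.$$

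For $k>m$ and $\nu\ge128\log(ek/m)$, Theorem 2 removes both logarithms from (1). For smaller $\nu$, the last term of (1) is already of the order of the diameter.

**Theorem 3 (Necessary sample size).** Suppose $m$ divides $n$ and $\beta\le1/4$. If an $\varepsilon$-DP mechanism achieves some finite ratio without additive error, with probability at least $1-\beta$ on every dataset, then
$$n\ge\frac m\varepsilon\max\Big\{\log\frac km,\ \log\frac1{2\beta}\Big\}.$$

## 4 DISCUSSION

**Optimality.** The sample sizes in Theorems 1 and 3 differ by a factor $O(\Psi(m))$. They agree up to a constant when $\log k\ge\Psi(m)\log(1/\beta)$.

**Limitations and scope.** We do not know whether $\Psi(m)$ can be made polylogarithmic. Only Algorithm 2 needs more than a polylogarithmic factor. The constants are large and the mechanisms are slower than the tree mechanisms, so we make no empirical claim.

## 5 CONCLUSION

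With a nearly minimal number of records, private Wasserstein selection admits a constant ratio in polynomial time and needs no additive privacy error. The exact sample threshold and a practical implementation remain open.

## REFERENCES

Anonymous. Private selection from public candidates with Wasserstein guarantees. ICLR submission, 2027.

H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

H. Ding. Faster balanced clusterings in high dimension. arXiv:1809.00932, 2018.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. Schmidt, M. Schmidt, and J. Verschae. A local-search algorithm for Steiner forest. *ITCS*, 2018.

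A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

R. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.

H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022. arXiv:2111.04089.

R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998.

## A PROOF OF THE LIGHT RESIDUAL LEMMA

Write $B=\|b\|_{\rho,p}$. Among the maximizers for $b$, choose $\varphi$ minimizing $\sum_v|\varphi(v)|$. Call $v$ a *peak* if $\varphi(v)>0$ and $\varphi(u)\le\varphi(v)+\rho(u,v)/2$ for all $u$.

**Each peak accounts for its height.** For a peak $v$ of height $h=\varphi(v)$, put $\chi_v=(\varphi-\rho(v,\cdot))_+$. It has maximum $h$ and vanishes at distance at least $2h$ from $v$. Fix $0\le s<h$ and let $U=\{\chi_v>s\}$. For $u\in U$ and $u'\notin U$,
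$$\varphi(u')-\varphi(u)<\rho(v,u')-\rho(v,u)\le\rho(u,u').$$
Also $\varphi>0$ on $U$. Lowering $\varphi$ slightly on $U$ therefore preserves feasibility and decreases $\sum|\varphi|$. By the choice of $\varphi$ we have $b(U)>0$, so $b(U)\ge1$ by integrality. Integrating over $s$ gives $\langle\chi_v,b\rangle\ge h$.

**A cover by cones.** Scan the peaks by decreasing height, keeping a maximal family $v_j$, with heights $h_j$, such that $\rho(v_i,v_j)\ge2h_i+2h_j$. The functions $\chi_{v_j}$ have disjoint supports. Their sum equals their maximum, so it is 2-Lipschitz and at most $p$. Hence $\sum_jh_j\le2B$.

If $\varphi(u)>0$, any maximizer $v$ of $\varphi-\rho(u,\cdot)/2$ is a peak with $\varphi(v)\ge\varphi(u)+\rho(u,v)/2$. Some kept peak has $h_j\ge\varphi(v)$ and $\rho(v,v_j)\le4h_j$. Thus $\varphi(u)+\rho(u,v_j)\le6h_j$, and so
$$\varphi_+\le\max_j\psi_j,\qquad \psi_j=(6h_j-\rho(v_j,\cdot))_+.$$

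**Conclusion.** The functions
$$\min\{\varphi_+,\max_{i\le j}\psi_i\}-\min\{\varphi_+,\max_{i<j}\psi_i\},$$
with the empty maximum equal to zero, sum to $\varphi_+$. The $j$th is 2-Lipschitz and lies between $0$ and $\psi_j$. Since $h_j\le p(v_j)$, lightness gives
$$|\langle\varphi_+,y\rangle|\le\sum_j12\eta h_j\le24\eta B.$$
The same argument applies to $-\varphi$ and $-b$. Therefore $B=\langle\varphi,b\rangle\le48\eta B+\|y-b\|_{\rho,p}$, which gives $B\le2\|y-b\|_{\rho,p}$. The triangle inequality proves Lemma 3. ∎

A vector with $\|y\|_1\le\eta$ is light everywhere. Consequently, if $y$ and the integer vector $b$ both have sum zero,
$$\|y\|_1\le\eta\quad\Longrightarrow\quad\|y\|\le3\|y-b\|.\tag{2}$$

## B DETAILS ON THE HIERARCHY

This appendix proves Lemma 4. Fix an optimal $a^*$. Write $e=x-a^*=\operatorname{div}f$, where $\sum|f_{uv}|d(u,v)=\mathrm{opt}$. We always apply Lemma 3 with $b=a^*-a_t$, so that $y_t-b=e$. For $X\subseteq V$, put
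$$\mu_t(X)=\sum_{uv:\ \{u,v\}\cap X\ne\emptyset}|f_{uv}|\min\{d_t(u,v),R_t\}.$$
If $p\le R_t/2$ and $p$ vanishes outside $X$, then $\|e\|_{d_t,p}\le\mu_t(X)$. At a given level, the regions $\{h_\Gamma\le11R\}$ are disjoint, and the new cells are at least $8R$ apart.

### B.1 The invariant

**Lemma 6.** In $d_t$, the vector $y_t$ is light at $(v,r)$ in each of these cases:

(i) $r\le R_{t-1}$ and $d_t(v,O_t)\ge r$;

(ii) $r\le R_t$ and $d_t(v,Z_t)>5R_t$.

*Proof.* First, (i) implies (ii). A point as in (ii) is more than $R$ from $O_t$, so (i) handles $r\le R/12$. For $R/12\le r\le R$, Step 1 bounds the local norm by $\eta R/12\le\eta r$.

Statement (i) holds for $t=1$, because $|y_1(v)|\le\eta$ at every point that is not open. For the induction step, take $r\le R=R_t$ and $d_{t+1}(v,O_{t+1})\ge r$.

Suppose a new cell $K$ has $d_{t+1}(v,K)<r$. Then $K$ is closed, so $\sigma(K)\le\eta/4$. Up to distance $2R$, the functions $d_t(\cdot,K)$ and $d_{t+1}(\cdot,K)$ agree. Rounding radii up to the tested values shows that the local norm of $y_{t+1}$ at $K$ is at most $\eta r'/2$ for every radius $r'\le2R$. This includes radii below 1, for which all test functions are multiples of $\mathbf 1_K$. The cone at $(v,r)$ lies below the cone at $(K,2r)$, so $y_{t+1}$ is light at $(v,r)$.

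Otherwise, the cone at $(v,r)$ is the same in $d_t$ and $d_{t+1}$, and it vanishes on the new cells. Its test functions are $d_t$-Lipschitz and pair equally with $y_t$ and $y_{t+1}$. Since $d_t(v,Z_t)>7R$, statement (ii) at level $t$ applies. ∎

### B.2 Charging the centers

**Lemma 7.** Every group $\Gamma$ declared open at level $t$ satisfies $\mu_t(\{h_\Gamma\le11R\})\gtrsim R$.

*Proof.* Write $h=h_\Gamma$ and $\mu_t(\{h\le11R\})=\delta R$. We show that $\Gamma$ is closed if $\delta$ is below an absolute constant. Lemmas 3 and 6(ii), applied with $p_\Gamma/6$, give
$$\|y_t\|_{d_t,p_\Gamma}\le18\delta R.\tag{3}$$
Take a representation $y_t=\operatorname{div}g+s$ attaining this norm. Since $p_\Gamma=R$ on $\{6R\le h\le10R\}$, the total of $|s|$ there is at most $18\delta$. Let $\omega$ be the measure on the real line that places mass $|g_{uv}|d_t(u,v)$ at each of $h(u)$ and $h(v)$, for every edge $uv$. Its total mass is at most $36\delta R$.

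Choose $\tau$ uniformly in $[7R,8R]$ and let $K=\{h\le\tau\}$. The expected absolute flow across the boundary of $K$ is at most $18\delta$ for $g$ and at most $\delta$ for $f$. By Markov's inequality and the weak $(1,1)$ maximal inequality, there is a $\tau$ for which both crossing flows are $O(\delta)$ and $\omega([\tau,\tau+r])\lesssim\delta r$ for all $r>0$. Fix this $\tau$.

Let $r\le2R$, and let $\varphi$ be 1-Lipschitz, bounded by $r$ in absolute value, and zero on $\{h\ge\tau+r\}$. Then
$$|\langle\varphi\mathbf 1_{V\setminus K},y_t\rangle|\lesssim\delta r.\tag{4}$$
Indeed, $s$ and the crossing edges each contribute $O(\delta r)$, and the other edges contribute at most $\omega([\tau,\tau+r])$.

The crossing bound for $f$ gives $|e(K)|\lesssim\delta$. Applying (4) to $R\theta_\Gamma$ with $r=2R$ yields
$$\langle\theta_\Gamma,y_t\rangle=(a^*-a_t)(K)+O(\delta).$$
For small $\delta$, Step 3 therefore returns $c_\Gamma=(a^*-a_t)(K)$, so $y_{t+1}(K)=e(K)$. Together with (4), this gives $\sigma(K)\lesssim\delta$. By (3), the estimate in Step 5 is at most $2\alpha+O(\delta)<\eta/8$. ∎

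For $t\ge1$, let $X_t$ be the union of $\{d_t(\cdot,Z_t)\le6R_t\}$ and the regions $\{h_\Gamma\le11R_t\}$ of the groups declared open at level $t$. Let $X_0$ be the set of initially open points, and take $d_0=d$.

**Lemma 8.** We have $\sum_t\mu_t(X_t)\le4\,\mathrm{opt}$ and $\sum_tR_t(|O_t|+|Z_t|)\lesssim\mathrm{opt}$.

*Proof.* Fix an edge $uv$ of $f$. The levels with $d_t(u,v)>R_t$ contribute a geometric sum of at most $2|f_{uv}|d(u,v)$.

Now suppose $u\in X_t$ and $d_t(u,v)\le R_t$, which forces $t\ge1$. Either both endpoints enter one new cell at level $t$, or both are within $12R_t=R_{t+1}$ of the same open new cell. In the second case they enter one cell at level $t+1$, if that level exists. So at most two levels of this kind contribute, each at most $|f_{uv}|d(u,v)$. This proves the first bound.

Lemma 7 and disjointness give $R_t|O_{t+1}|\lesssim\mu_t(X_t)$ for $t\ge1$. This also holds for $t=0$, since initially open points have $|e(v)|\ge\eta/4$.

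At most $|O_t|$ centers lie within $2R$ of $O_t$. For any other center $z$, apply Lemmas 3 and 6(i) with $p=(R-d_t(z,\cdot))_+/72$. This gives
$$\eta R/24\le L_{d_t}(y_t;z,R)\le216\,\mu_t(\{d_t(z,\cdot)<R\}).$$
These balls are disjoint subsets of $X_t$. Hence $R_t|Z_t|\lesssim R_t|O_t|+\mu_t(X_t)$, and we sum over $t$. ∎

Let $N_t$ be the maximum of $\langle\chi,y_t\rangle$ over functions $\chi$ that are 1-Lipschitz for $d_t$, satisfy $|\chi|\le R_t$, and vanish where $d_t(\cdot,Z_t)>9R_t$.

**Lemma 9.** We have $\sum_t\big(N_t+R_t\|a_{t+1}-a_t\|_1\big)\lesssim\mathrm{opt}$.

*Proof.* For $K\in O_t$, let $\theta_K$ be the function $\theta_\Gamma$ of the group that created $K$, or $\mathbf 1_K$ if $t=1$. These functions have disjoint supports, lying within $5R$ of $Z_t$. Each equals 1 on $K$, is $(12/R)$-Lipschitz for $d_t$, and satisfies $|\langle\theta_K,y_t\rangle|\le1$ because of the rounding.

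Given $\chi$, put $\chi'=\chi-\sum_{K\in O_t}\chi(K)\theta_K$. This changes the pairing with $y_t$ by at most $R|O_t|$. The function $\chi'$ is $O(1)$-Lipschitz, is bounded by $2R$, and vanishes on $O_t$.

For each group closed at level $t$, the function $\chi'p_\Gamma/R$ is $O(1)$-Lipschitz and bounded by $2p_\Gamma$. By Step 5 it contributes $O(R)$.

The remainder $\chi'(1-\sum_{\Gamma\text{ closed}}p_\Gamma/R)$ is $O(1)$-Lipschitz and bounded by $2R$. It vanishes on $O_t$ and outside $X_t$. It is therefore bounded by a constant multiple of
$$p=\tfrac16\mathbf 1_{X_t}\min\{R_{t-1},d_t(\cdot,O_t)\}.$$
By Lemmas 3 and 6(i), it contributes $O(\mu_t(X_t))$. Thus $N_t\lesssim\mu_t(X_t)+R(|O_t|+|Z_t|)$.

Testing with $\frac R2\sum_\Gamma\pm\theta_\Gamma$ gives $R\sum_\Gamma|c_\Gamma|\le2N_t+R|Z_t|$. Lemma 8 completes the proof. ∎

### B.3 The forest

**Lemma 10.** One can construct a forest $F$ with $d(F)\lesssim\sum_tR_t|Z_t|$ and
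$$d_F\le4d_t+72R_t\qquad(1\le t\le T+1).\tag{5}$$

*Proof.* We add edges to an initially empty graph $F$. Each cell has an anchor and a width, and all its points are within that width of the anchor in $d_F$. An initial singleton is its own anchor and has width zero. The *weight* of a component of $F$ is the largest width of any cell created so far that is anchored in it.

At level $t\le T+1$, all weights are at most $72R_{t-1}=6R$. Suppose some pair has $d_t(u,v)\le24R$ but $d_F(u,v)>72R$. Take a shortest $d_t$-path, map its cells to the components containing their anchors, and erase loops. This gives a sequence of distinct components, of total weight $W$, say.

The remaining steps between cells have total length at most $24R$. Each endpoint of a step is within the corresponding weight of its component. Hence $d_F(u,v)\le24R+2W$, and the components can be joined by new edges of total length at most $24R+2W$. We add these edges. Since $W>24R$, this costs at most $3W$ and lowers the total weight by at least $W-6R\ge3W/4$. Repeat until
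$$d_t(u,v)\le24R\quad\Longrightarrow\quad d_F(u,v)\le72R.\tag{6}$$

If $t\le T$, next connect the centers within each group. By (6), this costs at most $72R|Z_t|$. Give $K_\Gamma$ anchor $z_\Gamma$ and width $72R$, which is valid by (6). The total weight rises by at most $72R|Z_t|$. Since the total weight starts at zero, the bound on $d(F)$ follows. Every joining step merges components, so there are fewer than $|V|$ of them.

For (5), split a shortest $d_t$-path into maximal pieces of length at most $24R$, each but the last followed by one more step. A piece together with its step has length $\ell>24R$, and by (6) its ends are at $d_F$-distance at most $72R+\ell\le4\ell$. The last piece contributes at most $72R$. Finally, replace $F$ by a spanning forest. ∎

### B.4 The error in the contracted metric

We first claim that $y_{T+1}$ has sum zero and $\|y_{T+1}\|_{d_{T+1}}\le3\,\mathrm{opt}$.

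If $Z_T\ne\emptyset$, there is one group and $\theta_\Gamma\equiv1$. Step 3 recovers the integer $y_T(V)$ exactly, and $d_{T+1}\equiv0$.

If $Z_T=\emptyset$, then $y_{T+1}=y_T$ is light at every radius up to $R_T\ge6\Delta$. Testing with the constant $R_T-\Delta$ shows that the integer $y_T(V)$ is zero. Lemma 3 with $p\equiv\Delta$ gives the claim.

Now let $\varphi$ be 1-Lipschitz for $d_F$, and define
$$\varphi_t(v)=\min_u\{\varphi(u)+868\,d_t(u,v)\}.$$
Then $\varphi_1=\varphi$, the functions decrease with $t$, and $\varphi_t$ is 868-Lipschitz for $d_t$. By (5), $0\le\varphi-\varphi_t\le72R_t$.

A minimizer $u$ for $\varphi_{t+1}(v)$ satisfies $864\,d_{t+1}(u,v)\le72R_{t+1}$, again by (5). Thus $d_{t+1}(u,v)\le R_t$. If $d_t(v,Z_t)>9R_t$, such a short path avoids all new cells, and $\varphi_t(v)=\varphi_{t+1}(v)$. It follows that $\langle\varphi_t-\varphi_{t+1},y_t\rangle\lesssim N_t$. Summation by parts gives
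$$\langle\varphi,y_{T+1}\rangle=\langle\varphi_{T+1},y_{T+1}\rangle+\sum_{t=1}^T\langle\varphi_t-\varphi_{t+1},y_t\rangle-\sum_{t=1}^T\langle\varphi-\varphi_{t+1},a_{t+1}-a_t\rangle.$$
The claim and Lemma 9 bound this by $O(\mathrm{opt})$. Lemmas 8 and 10 give $d(F)\lesssim\mathrm{opt}$.

### B.5 Privacy

Step 1 involves many overlapping tests that are not monotone in the data. We handle them with hidden random vetoes.

**Lemma 11.** Let $s_1,\dots,s_M$ be scores, where $M\le N=|V|$. Suppose $s_i$ depends only on the restriction of $x$ to a public set $B_i$ and is 1-Lipschitz in $\ell_1$. Fix a threshold $\tau$ and a public symmetric conflict relation that includes all pairs of intersecting sets. If $\alpha\nu\gtrsim\log^2(2N/\delta)$, an $\varepsilon$-DP polynomial-time procedure returns a conflict-free set $I$ such that, with probability at least $1-\delta$:

- every $i\in I$ has $s_i\ge\tau-\alpha$;
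- every $i$ with $s_i>\tau+\alpha$ belongs to $I$ or conflicts with a member of $I$.

*Proof.* Put $\gamma=\delta/(2N)$ and $\varepsilon_0=\varepsilon/(2+2\log(M/\gamma))$. Each $v\in V$ independently draws a hidden time $t_v$. It equals zero with probability $1-\gamma$ and is otherwise uniform on $\{1,\dots,M\}$. Denote this distribution by $\pi$.

Scan $i=1,\dots,M$. Skip $i$ if it conflicts with an accepted index or if $t_v\ge i$ for some $v\in B_i$. Otherwise accept it with probability $1-e^{-\lambda_i}$, where $\lambda_i=\exp(\varepsilon_0(s_i-\tau)/\kappa)$.

**Utility.** All hidden times are zero with probability at least $1-\delta/2$. Each test errs by more than $\alpha$ with probability at most $e^{-\varepsilon_0\alpha/\kappa}\le\delta/(2M)$.

**Privacy.** Change one coordinate $x_v$ by $\kappa$. Fix the other hidden times and a possible output $I$. At most one $i_0\in I$ has $v\in B_{i_0}$. If it exists, put $q=1-e^{-\lambda_{i_0}}$ and $t^*=i_0-1$. Otherwise put $q=1$ and $t^*=M$. Up to a factor independent of $x_v$, the probability of $I$ is
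$$q\sum_{t\le t^*}\pi_te^{-H_t}.$$
Here $H_t$ is the sum of $\lambda_i$ over those $i>t$ outside $I$ that have $v\in B_i$ and are not skipped because of a conflict or another point's veto. In particular, $H_{t^*}=0$.

The quantities $q$ and $H_t$ change by factors in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Put $G(s)=\log\sum_{t\le t^*}\pi_t\exp(-e^sH_t)$, and let $w_t$ be the summands normalized to have sum one. Jensen's inequality gives
$$0\le-G'(s)=\sum_tw_t\log\frac{\pi_t}{w_t}-G(s)\le-G(s)\le\log(M/\gamma).$$
The last step uses the term $t=t^*$. Since the sum is monotone in each $H_t$, the log-probability of $I$ changes by at most $\varepsilon_0(1+\log(M/\gamma))=\varepsilon/2$. Replacing a record changes two coordinates. ∎

To implement Step 1, first take a maximal set of points from the cells of $O_t$ at pairwise distances greater than $4R$. Apply Lemma 11 to the points farther than $4R$ from this set. Use the scores $L_{d_t}(y_t;v,R)/R$, the threshold $\eta/16$, and conflicts at distance at most $4R$.

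Use Laplace noise at level 0 and in Steps 3 and 5. In Step 4, use the exponential mechanism over the at most $|V|$ possible sets. Given the earlier outputs, each score is 1-Lipschitz in $\ell_1$ and depends only on its own point or its own region $\{h_\Gamma\le11R\}$. A replaced record therefore affects at most two points or groups in each step.

Divide the privacy budget equally among the $O(T)=O(\log\bar m)$ steps. A union bound shows that $\nu\gtrsim\log^3\bar m$ suffices. This completes the proof of Lemma 4. ∎

## C DETAILS ON FOREST REMOVAL

Put $\Phi_j=\|x-z_j\|_{d_{G_j}}$. Let $\xi_j$ be the amount by which $z_j$ misses the minimum in Step 4 of Algorithm 2.

### C.1 One round loses little

**Lemma 12.** We have $\Phi_j\le(1+72\zeta)(\Phi_{j-1}+\xi_j)$.

*Proof.* Write $\Phi=\Phi_{j-1}$, $\xi=\xi_j$ and $w=x-z_j$. Consider a network on $V\cup\{o\}$ with three kinds of edges:

- an *ordinary* edge $uv$ of cost $d(u,v)$ for each pair in $V$;
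- a *free* parallel copy of each edge of $G$;
- a *root* edge $vo$ of cost $p(v)$ for each $v$.

Let $\hat g$ be an optimal flow for $w$ on ordinary and root edges. Its cost is $\|w\|_{d,p}$. Let $g^*$ be an optimal flow for $w$ on ordinary and free edges. Its cost is $\Phi$, because $z_j$ and $z_{j-1}$ have the same component sums.

Flow on free edges can be absorbed into the choice of $z$. Hence every flow for $w$ in the full network costs at least $\|w\|_{d,p}-\xi$. In particular, $\|w\|_{d,p}\le\Phi+\xi$.

Decompose the circulation $g^*-\hat g$ into weighted simple cycles that agree with its direction on every edge. Deleting $o$ from the cycles through $o$ leaves weighted paths in $V$. For a family of paths, let $P(\cdot)$ be the weighted sum of $p(u)+p(v)$ over their ends $u,v$. The value $P_0$ for the original paths is exactly the root cost of $\hat g$.

**Cutting the paths.** Cut at both ends of every long free edge, making that edge a segment of its own. On each remaining piece, call its ends and its marked vertices *stops*. An *excursion* is a stretch between consecutive stops whose length exceeds $\Lambda/2$, where free edges count with their $d$-length. Cut at both ends of every excursion.

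Let $\mathcal K$ be the family of excursions, and let $\mathcal L$ be their weighted total length. Let $\mathcal O$ consist of all other segments and the cycles avoiding $o$. Cycles contribute zero to $P$.

**Segments of $\mathcal O$ can be bypassed.** We claim that the ends of each such segment satisfy
$$d_{G_j}(u,v)\le p(u)+p(v).\tag{7}$$
For a long free edge, the left side is zero. On any other segment, consecutive stops are within $\Lambda/2$.

Suppose there is no interior stop. Then (7) is immediate if $p(u)$ or $p(v)$ equals $\Lambda$. Otherwise, the points of $S$ nearest to $u$ and $v$ are within $3\Lambda$, so they are connected in $G_j$.

Suppose there are interior stops. Each is within $2\lambda\le\Lambda/2$ of a point of $S$, and all these points lie in one component $U$ of $G_j$. The first of them is within $\Lambda$ of $u$. If $p(u)<\Lambda$, the point of $S$ nearest to $u$ also belongs to $U$. In either case $d_{G_j}(u,U)\le p(u)$. The same holds for $v$, proving (7).

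**Excursions use few free edges.** Consider an excursion of length $\ell>\Lambda/2$. Its free edges have length at most $\lambda$, so each has an endpoint in its interior. The interior vertices are unmarked. They are covered by at most $\ell/\lambda+1$ balls of radius $\lambda$ centered at interior vertices. The free edges therefore have total length at most $2\zeta\ell\le\ell/2$.

The weighted length of the ordinary edges in all cycles is at most $\Phi+\|w\|_{d,p}\le2\Phi+\xi$. Consequently,
$$\mathcal L\le4\Phi+2\xi.\tag{8}$$
A cut at $v$ increases $P$ by $2p(v)$ times the weight of the path. At the ends of long edges, $p=0$. Each excursion makes at most two further cuts, at marked points, where $p\le2\lambda\le4\zeta\ell$. Hence
$$P(\mathcal K)+P(\mathcal O)\le P_0+16\zeta\mathcal L.\tag{9}$$

**Exchange.** Let $c(\mathcal B)$ be the cost on ordinary edges after adding the family $\mathcal B$ to $\hat g$. For $st\ge0$, we have $|b+s|+|b+t|\le|b|+|b+s+t|$. Applying this on each edge gives
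$$c(\mathcal K)+c(\mathcal O)\le c(\emptyset)+\Phi.\tag{10}$$

Off the root edges, $\hat g+\mathcal O=g^*-\mathcal K$. Routing the weight of each excursion through $o$ completes this to a flow for $w$. Therefore
$$c(\mathcal O)+P(\mathcal K)\ge c(\emptyset)+P_0-\xi.\tag{11}$$

Likewise, $\hat g+\mathcal K=g^*-\mathcal O$ off the root edges. Complete this flow using (7), and pay the full length of its free edges, all of which belong to excursions. By (9)–(11),
$$\Phi_j\le c(\mathcal K)+P(\mathcal O)+2\zeta\mathcal L\le\Phi+\xi+18\zeta\mathcal L.$$
Now apply (8). ∎

### C.2 Proof of Lemma 5

**Size of the forests.** The balls of radius $\lambda$ around the selected marked points are disjoint, and each edge has endpoints in at most two of them. Counting also the ends of long edges gives $|S|\le4d(G)/(\zeta\lambda)$. Hence
$$d(G_j)\le d(G)+3\Lambda|S|\le13\,d(G)/\zeta^2.$$
Put $\ell_j=(13/\zeta^2)^jd(F)$. Then $G_j$ has length at most $\ell_j$ and at most $\ell_j/\lambda_j$ edges. This also holds for $j=0$.

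In the last round, $\zeta\lambda_J=2|V|\Delta$ exceeds the length of every forest. So $G_J$ has no edges, and Lemma 12 gives
$$\|x-z_J\|=\Phi_J\le e^{18}\Big(\Phi_0+\sum_j\xi_j\Big).\tag{12}$$

**Sampling.** The feasible affine space in round $j$ has dimension $q\le\ell_{j-1}/\lambda_{j-1}$, the number of edges of $G$. If $q=0$, no sampling is needed. Otherwise, parametrize the space by all coordinates except one in each component.

Let $B=\sum_U|z_{j-1}(U)|$, summed over the components of $G$. Some feasible $z^\circ$ has $\|z^\circ\|_1=B$. An acyclic optimal flow for $x-z^\circ$ in the full network carries at most $m+B$ through any vertex. Absorbing its free part into $z^\circ$ gives a minimizer with $\|z\|_\infty\le2m+B$. We restrict the parameters to this public cube.

Replacing a record changes the convex objective $\mathcal E(z)=\|x-z\|_{d,p}$ by at most $2\kappa\Lambda$. The density proportional to $e^{-t\mathcal E}$, with $t=\nu/(8J\Lambda)$, is therefore $\varepsilon/(2J)$-DP.

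We use Theorem 2.1 of Mangoubi & Vishnoi (2022). It concerns an $L$-Lipschitz convex function $f$ on a polytope that contains a given ball of radius $r$ and lies in a ball of radius $R$. It samples from a density within a factor $e^{\pm\delta}$ of the density proportional to $e^{-f}$. The number of operations and evaluations of $f$ is polynomial in the dimension, the number of facets, $LR$, $\log(R/r)$ and $\log(1/\delta)$. With $\delta=\varepsilon/(4J)$, each round is $\varepsilon/J$-DP.

**Utility.** Under the exact density, the expected excess is at most $q/t$. To see this standard bound, put $Z(t)=\int e^{-t(\mathcal E-\min\mathcal E)}$. Shrinking the cube toward a minimizer and using convexity shows that $t^qZ(t)$ is nondecreasing. Hence $-Z'(t)/Z(t)\le q/t$.

The approximate sampler loses at most a factor 2. Thus
$$\mathbb E\sum_j\xi_j\le\frac{64J^3\,(8J|V|\Delta)^{1/J}\,(208J^2)^J}{\nu}\,d(F).$$
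Since $|V|\Delta=O(m^4)$, the numerator is $\exp(O(\sqrt{\log\bar m\log\log\bar m}))$. For a large enough $c$, Markov's inequality gives $\sum_j\xi_j\le d(F)$ with probability at least $19/20$. On this event, (12) and Lemma 4 give $\|x-z_J\|\lesssim\mathrm{opt}$.

**Runtime.** Distinct components are at least 1 apart, so $B\le m+2\Phi_{j-1}$. On the event above, every $\Phi_j$ is $O(\mathrm{opt})=O(m\Delta)$. We abort if $B$ exceeds the resulting public bound, and set the later $\xi_j$ to zero in the analysis. By induction, no abort occurs on that event. With this rule, all sampler parameters are polynomially bounded. ∎

## D DETAILS ON THE REDUCTIONS

### D.1 Proof of Lemma 1

Put $\varepsilon'=\varepsilon/4$, $\pi=1-e^{-\varepsilon'}$ and $B=1+e^{\varepsilon'}$. Move the records to their nearest candidates and keep each independently with probability $\pi$.

Fix a public set of radii containing $\operatorname{diam}(C)$. Scan all closed balls in $C$ with these radii, in order of increasing radius. Skip a ball if it meets an accepted ball. Otherwise accept it with probability $\min\{1,B^Ye^{-\nu/32}\}$, where $Y$ is the number of kept records in it. Return the accepted centers, or one fixed candidate if there are none.

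**Privacy.** Adding a kept record cannot make a rejection more likely. It affects at most one acceptance, by a factor at most $B$. Adding a record before subsampling therefore changes each output probability by a factor between $1-\pi=e^{-\varepsilon'}$ and $1-\pi+\pi B=e^{\varepsilon'}$. Replacing a record costs $2\varepsilon'=\varepsilon/2$.

**Utility.** Toss the coins of all balls in advance. A ball with $M$ records satisfies
$$\mathbb EB^Y=e^{\varepsilon'M},\qquad \mathbb EB^{-Y}=\Big(\frac2{1+e^{\varepsilon'}}\Big)^M\le e^{-\varepsilon'M/2}.$$
So the coin of a ball of $x$-mass at most $1/16$ says "accept" with probability at most $e^{-\nu/64}$. The coin of a ball of mass at least $1/2$ says "reject" with probability at most $e^{-\nu/32}$. At most $16m$ disjoint balls have mass greater than $1/16$.

In an optimal transport plan, let the $i$th selected point receive its unit of mass at cost $c_i$. The ball of radius $2c_i$ around it has mass at least $1/2$. Let $r_i$ be the smallest available radius with this property. If the coin of that ball says "accept", then $V$ has a point within $2r_i$ of the selected point. Otherwise we use the bound $\operatorname{diam}(C)$. The sum of these $m$ distances, plus $\mathrm{opt}$, bounds $\|x-x^V\|$.

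For (a), use all pairwise distances, including zero. There are at most $k^3$ balls, and $r_i\le2c_i$. A union bound gives the claim.

For (b), use the radii $2^{-j}\operatorname{diam}(C)$ with $0\le j\le\log_2\nu$. There are at most $k(1+\log_2\nu)$ balls, and $r_i\le4c_i+2\operatorname{diam}(C)/\nu$. Taking expectations gives the claim. ∎

### D.2 Proof of Lemma 2

Put $\gamma=\eta/(6c_1)$, and list the distances as $0=r_0<\dots<r_q$. Let $\mathcal S_i$ be the set of components of the graph whose edges have length at most $r_i$. Define
$$g_i=\sum_{U\in\mathcal S_i}\operatorname{dist}(x(U),\mathbb Z).$$
Each $g_i$ has sensitivity at most $2\kappa$, and $g_q=0$. Use half the budget for a binary search with Laplace noise, threshold $3\gamma/4$ and accuracy $\gamma/4$. It either certifies $g_0\le\gamma$ or finds $i$ with $g_{i-1}\ge\gamma/2$ and $g_i\le\gamma$.

If $g_0\le\gamma$, use the remaining budget to estimate all coordinates within $1/4$, and round them. The result lies in $\mathcal A_m$ and is within $\gamma$ of $x$ in $\ell_1$. By (2), it is 3-approximate. The assumption on $\nu$ makes all the estimates accurate with probability at least $19/20$.

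In the other case, put $r=r_i$ and $\Lambda=m|V|r/\gamma$. For distinct points, define
$$d'=\min\{d,\Lambda\}+r/m.$$
This metric has the stated aspect ratio. Let $\mathrm{opt}'$ be its optimum.

The components in $\mathcal S_{i-1}$ are at least $r$ apart, so $\mathrm{opt}\ge rg_{i-1}/2\ge\gamma r/4$. Hence $\mathrm{opt}'\le\mathrm{opt}+r\lesssim\mathrm{opt}$. Rounding the mass of each component in $\mathcal S_i$ gives integers with sum $m$. These components have diameter at most $|V|r$, so also
$$\mathrm{opt}'\le m|V|r+\gamma\Lambda+r\le3\gamma\Lambda.$$

Let $\hat a$ be $c_1$-approximate for $d'$. Split an optimal $d'$-flow as $x-\hat a=y+w$, where $y$ is the divergence of the flow on edges with $d>\Lambda$. Then $\|y\|_1\le6c_1\gamma=\eta$ and $\|w\|\le c_1\mathrm{opt}'$. Apply (2) with $b=a^*-\hat a$, where $a^*$ is optimal for $d$. This gives $\|y\|\le3(\mathrm{opt}+\|w\|)$, and therefore $\|x-\hat a\|\lesssim\mathrm{opt}$. ∎

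## E PROOFS OF THE THEOREMS

**Rounding.** Let $a,F$ be as in Lemma 4, and let $z$ be a public vector of sum $m$. Compute an optimal flow for $z-a$ with the edges of $F$ free. Round its values on $F$ to the nearest integers, and add the divergence of this integer flow to $a$. The resulting integer vector $a'$ satisfies
$$\|z-a'\|\le\|z-a\|_{d_F}+d(F)/2.$$
Let $\hat a$ be a nonnegative vector of sum $m$ nearest to $a'$. This is a minimum-cost flow problem with integer supplies, so $\hat a$ can be chosen integral. Since $x$ is a competitor, $\|a'-\hat a\|\le\|a'-x\|$. Therefore
$$\|x-\hat a\|\le4\|x-z\|+2\|x-a\|_{d_F}+d(F).\tag{13}$$

**Restricting to $V$.** From now on, $x$ and $\mathrm{opt}$ refer to the original instance. Suppose a nonnegative vector $x'$ of sum $m$ is supported on $V$. Moving each selected point to its nearest point of $V$ at most doubles its distance to any point of $V$. So the optimum for $x'$ on $V$ satisfies
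$$\mathrm{opt}_V(x')\le2(\mathrm{opt}+\|x-x'\|).\tag{14}$$

**Proof of Theorem 1.** Run Lemma 1(a). It fails with probability at most $\beta/2$. If a publicly checkable requirement fails here or later, such as $|V|\le16m$, the affected run returns a fixed multiset.

One *trial* on $x^V$ applies Lemma 2. Unless that lemma already returns a solution, the trial continues with Algorithm 1, Algorithm 2 and the rounding above, all in the new metric. By Lemmas 4 and 5 and (13), these last three steps have an absolute approximation ratio $c_1$, independent of the aspect ratio. We use this $c_1$ in Lemma 2. A trial is then $O(1)$-approximate for $x^V$ with probability at least $17/20$.

Run $O(\log(1/\beta))$ independent trials, sharing the remaining budget $\varepsilon/2$ equally among their private steps. The assumption on $n$ supplies the hypotheses of all three lemmas. With probability at least $1-\beta/2$, more than half the trials succeed.

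Return the trial output around which the smallest transport-norm ball contains more than half the outputs. If successful outputs are within $E$ of $x^V$, this ball has radius at most $2E$ and contains a successful output. The returned vector is therefore within $3E$ of $x^V$. Lemma 1(a) and (14) give $\|x-\hat a\|\lesssim\mathrm{opt}$, and we divide by $m$. Privacy follows by composition and post-processing.

For the bound in expectation, take $\beta=\exp(-\nu/(2\Psi(m)))$ and bound the error on failure by $\operatorname{diam}(C)$. If this $\beta$ exceeds $1/2$, any output satisfies the bound. ∎

**Proof of Theorem 2.** If $k\le m$, take $V=C$. If $k>m$ and $\nu<2$, any output satisfies the bound. Otherwise obtain $V$ from Lemma 1(b).

Add independent $\mathrm{Lap}(4\kappa/\varepsilon)$ noise to the coordinates of $x^V$, which is $(\varepsilon/2)$-DP. Project in $\ell_1$ onto the nonnegative vectors of sum $m$ on $V$, obtaining $\tilde x$. Given $V$,
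$$\mathbb E\|x^V-\tilde x\|\lesssim\operatorname{diam}(C)\,|V|/\nu.$$
Apply Lemma 2 and Algorithm 1 to the public vector $\tilde x$ without noise, and round with $z=\tilde x$. By (13) and (14),
$$\|x-\hat a\|\lesssim\mathrm{opt}+\|x-\tilde x\|.$$
Take expectations, use Lemma 1(b) when $k>m$, and divide by $m$. The minimum with 1 follows from $W_1(h_D,q_{\hat a})\le\operatorname{diam}(C)$. ∎

**Proof of Theorem 3.** We use the standard packing argument. For $a\in\mathcal A_m$, let $D_a$ contain $na_i/m$ copies of the $i$th candidate. Its optimum is zero, so on $D_a$ the mechanism returns $a$ with probability at least $1-\beta$.

By group privacy, every other multiset has probability at least $e^{-n\varepsilon}(1-\beta)$ on $D_a$. Thus
$$e^{n\varepsilon}\ge(|\mathcal A_m|-1)\frac{1-\beta}{\beta}\ge|\mathcal A_m|\ge(k/m)^m.$$
If two multisets differ in one element, their datasets differ in $n/m$ records. Hence $e^{n\varepsilon/m}\ge(1-\beta)/\beta\ge1/(2\beta)$. ∎
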